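\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\def\E{{\bf E}}
\def\reals{\mathbb{R}}

\title{A Short Proof that Gradient Descent Learns the Crowd Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tamuz, Liu, Belongie, Shamir and Kalai that projected stochastic gradient descent has vanishing average regret in their nonconvex model of triplet comparisons. For {\em each} possible answer to a query, the loss satisfies the gradient inequality of a convex function up to a positive factor, and the factor is the same for both answers. This takes one line to check, and the textbook analysis of gradient descent then applies. The proof needs no lemmas, gives an explicit $O(1/\sqrt{T})$ bound, and allows adaptively chosen queries.
\end{abstract}

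\section{Introduction}

One way to obtain a kernel on a collection of objects is to ask people which of two objects better resembles a third, and to fit a probabilistic model to their answers. \citet{Tamuz11} do this with a model whose probabilities are ratios of regularized squared distances. Its log loss is not convex in the kernel. Their main theorem says that, if the answers follow the model, stochastic gradient descent nevertheless predicts them almost as well as the true kernel does.

The contribution of this note is a simpler proof of that theorem, for the same algorithm and step size. The whole argument is in Appendix~\ref{app:main}. It uses the inequality $\log x\le x-1$ and the fact that projection onto a convex set does not increase distances.

\subsection{Expected loss versus realized loss}

The original proof works with the expected gradient, and has four parts.
\begin{enumerate}
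\item The matrix problem is reduced to an abstract one, called relative regression, by adding a coordinate and rescaling.
\item The gradient is averaged over the answer, and its inner product with the error is shown to be a multiple of a $\chi^2$ divergence. The algebra behind this identity is left to the reader.
\item A separate lemma bounds the Kullback--Leibler divergence by the $\chi^2$ divergence, using Jensen's inequality and a second identity.
\item The squared distance to the true kernel serves as a potential.
\end{enumerate}
We keep the fourth part, which is standard, and dispense with the first three. We compare the gradient with the loss of the answer that was actually given, {\em before} averaging. The comparison is then just $\log x\le x-1$ for a likelihood ratio $x$. The expected gradient is never computed and no $\chi^2$ divergence appears. The distribution of the answers enters only through a sign: the expected excess loss is nonnegative.

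\section{Benefits of scale invariance}

Here is the picture behind the proof, which does not formally depend on it. The model gives the two answers positive weights $z=(z_0,z_1)$, and the loss of answer $y$ is $f(z)=\log(z_0+z_1)-\log z_y$. Only the first term spoils convexity, and that term is constant along any line on which the total weight is fixed.

The true weights $z^*$ need not have the same total as $z$. But we can multiply them by the factor $\lambda>0$ that makes the totals equal, and this does not change their loss. Convexity along the line gives
$$f(z)-f(z^*)=f(z)-f(\lambda z^*)\le\nabla f(z)\cdot(z-\lambda z^*)=\lambda\,\nabla f(z)\cdot(z-z^*),$$
where the last step uses $\nabla f(z)\cdot z=0$. So nonconvexity costs only the factor $\lambda$, which does not depend on $y$.

\section{Related work}

The closest work is the proof of \citet{Tamuz11}, which is the only earlier proof of the theorem that we know. The ratio of total weights already appears there, after averaging, as does the orthogonality $\nabla f(z)\cdot z=0$. Like them, we take the potential argument from \citet{Zinkevich03}.

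Normalizing a denominator is a classical device in fractional programming \citep{CC62}. Ratios of affine functions are also standard examples of pseudolinear functions, whose increments equal their linearizations up to a positive factor \citep{CC84}. The equalities in (\ref{eq:key}) below are an instance of this property.

A gradient inequality that holds towards a minimizer, up to a constant factor, is called weak quasi-convexity by \citet{HMR18} and quasar-convexity by \citet{HSS20}. It is well known to suffice for gradient methods; see also \citet{JGS17}. In this language, (\ref{eq:avg}) says that the expected loss of each round is quasar-convex. Hardt, Ma and Recht establish the property for the squared error of a rational transfer function, where a ratio of denominators plays a similar role. None of these results is needed below.

\section{Preliminaries}

For $n\times n$ matrices, let $X\cdot Y=\sum_{ij}X_{ij}Y_{ij}$ and $\|X\|^2=X\cdot X$. The admissible kernels form the compact convex set $B$ of symmetric positive semidefinite matrices with unit diagonal. Their entries lie in $[-1,1]$, so $B$ has diameter at most $2n$. The Euclidean projection $\Pi_B$ onto $B$ satisfies $\|\Pi_B(X)-K\|\le\|X-K\|$ for all $K\in B$.

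The squared distance between objects $a,b\in[n]=\{1,\ldots,n\}$ under $K\in B$ is $\delta_{ab}=2-2K_{ab}$. This is an affine function of $K$, with values in $[0,4]$ on $B$ and gradient of norm $2$.\footnote{One may differentiate $2-K_{ab}-K_{ba}$ or $K_{aa}+K_{bb}-2K_{ab}$ instead. These agree with $\delta_{ab}$ on $B$, so the gradient of the loss changes by a matrix orthogonal to all differences of elements of $B$. Adding such a matrix to $X$ changes $\|X-K\|^2$ by the same amount for every $K\in B$. Hence the projections, and the iterates, are the same.}

Fix $\mu>0$. A query is a triple $(a,b,c)$, and its answer is $y=1$ if $a$ is judged closer to $b$ than to $c$, and $y=0$ otherwise. The {\em relative similarity model} with kernel $K$ gives $y=1$ the probability
$$p^a_{bc}(K)=\frac{\mu+\delta_{ac}}{2\mu+\delta_{ab}+\delta_{ac}}.$$

\section{Optimization guarantee}

In round $t$ the learner holds a kernel $K^t$ and receives a triple $(a_t,b_t,c_t)$ with answer $y_t$. Let $\ell_t(K)$ be minus the natural logarithm of the probability that $K$ gives to $y_t$. Starting from any $K^1\in B$, the learner updates by
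$$K^{t+1}=\Pi_B\big(K^t-\eta\nabla\ell_t(K^t)\big).$$
Write $\E_t$ for expectation conditional on everything that precedes the answer $y_t$, including the $t$th triple and $K^t$.

\begin{theorem}\label{thm:main}
Let the triples be chosen in any way, and suppose that some $K^*\in B$ satisfies $\E_t[y_t]=p^{a_t}_{b_tc_t}(K^*)$ for all $t$. Then for every $T\ge1$, with $\eta=1/\sqrt{T}$,
$$\E\left[\frac1T\sum_{t=1}^T\big(\ell_t(K^t)-\ell_t(K^*)\big)\right]\le\frac{C}{\sqrt T},
\qquad C=\Big(1+\frac4\mu\Big)\Big(2n^2+\frac{8}{\mu^2}\Big).$$
In particular, for any $\epsilon>0$ the left side is at most $\epsilon$ whenever $T>T_0=(C/\epsilon)^2$.
\end{theorem}

Theorem 1 of \citet{Tamuz11} is the last assertion, for triples fixed in advance and independent answers. The proof is in Appendix~\ref{app:proof}.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Proof}\label{app:main}

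Fix a round $t$, and put $\nabla_t=\nabla\ell_t(K^t)$ and $r_t=\ell_t(K^t)-\ell_t(K^*)$. The answers $1$ and $0$ have weights $\mu+\delta_{a_tc_t}$ and $\mu+\delta_{a_tb_t}$, which are affine in $K$ and lie in $[\mu,\mu+4]$ on $B$. Let $s$ be their sum and $u$ the weight of the answer $y_t$, so that $\ell_t=\log s-\log u$. From now on $u,s$ denote the values at $K^t$, and $u^*,s^*$ the values at $K^*$. Then
$$\nabla_t=\frac{\nabla s}{s}-\frac{\nabla u}{u}
\qquad\text{and}\qquad
r_t=\log\rho,\quad\text{where }\rho=\frac{u^*/s^*}{u/s}.$$
Since $u$ and $s$ are affine and $\rho-1\ge\log\rho$,
\begin{equation}\label{eq:key}
\nabla_t\cdot(K^t-K^*)=\frac{s-s^*}{s}-\frac{u-u^*}{u}=\frac{s^*}{s}\,(\rho-1)\ \ge\ \frac{s^*}{s}\,r_t.
\end{equation}

The answer is drawn according to $K^*$, so $\E_t[1/\rho]$ is the sum of the probabilities that $K^t$ gives the two answers, which is $1$. This yields Gibbs' inequality, $\E_t[r_t]\ge\E_t[1-1/\rho]=0$. The factor $s^*/s$ is determined before the answer and is at least $\gamma=\mu/(\mu+4)$. Therefore
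\begin{equation}\label{eq:avg}
\E_t\big[\nabla_t\cdot(K^t-K^*)\big]\ \ge\ \frac{s^*}{s}\,\E_t[r_t]\ \ge\ \gamma\,\E_t[r_t].
\end{equation}

Finally, $\|\nabla_t\|\le\frac{4}{2\mu}+\frac2\mu=\frac4\mu$, and projection does not increase the distance to $K^*$, so
$$\|K^{t+1}-K^*\|^2\le\|K^t-K^*\|^2-2\eta\,\nabla_t\cdot(K^t-K^*)+\frac{16\eta^2}{\mu^2}.$$
Take expectations, apply (\ref{eq:avg}), and sum over $t$. As $\|K^1-K^*\|\le2n$, we get
$$2\eta\gamma\,\E\left[\sum_{t=1}^T r_t\right]\le4n^2+\frac{16T\eta^2}{\mu^2}.$$
Setting $\eta=1/\sqrt T$ and dividing by $2\gamma\sqrt T$ proves the theorem. \qed

\subsection{Relative regression}

No generality was lost by working directly with kernels. In the relative regression setting of \citet{Tamuz11}, the parameter $w$ ranges over a compact convex subset of the unit ball of $\reals^d$. The two weights are $w\cdot x_t$ and $w\cdot x_t'$, where $\|x_t\|,\|x_t'\|\le1$, and both weights are always at least $\alpha>0$. The proof above applies with $\gamma=\alpha$, gradient bound $2/\alpha$ and diameter $2$. For every $\eta>0$, it bounds the expected average regret by\footnote{Their Lemma 1 is printed with $\eta/\alpha^2$ as the first term, because the squared gradient bound $G^2$ becomes $G$ partway through its proof. With $G^2$ kept, their argument gives the bound displayed here. Their theorem is unaffected.}
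$$\frac{2\eta}{\alpha^3}+\frac{2}{T\eta\alpha}.$$

\end{document}
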